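# Minimax Tensor Methods for Additive Index Models with Arbitrarily Many Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian, Fan and Yang estimate the $k$ indices of a $d$-dimensional additive index model from a third-order moment tensor. Their guarantee needs $k=o(d^{3/2})$, nearly orthogonal indices and a good starting point, and its error bound does not vanish as the sample size $n$ grows. We show that a sub-exponential link with a non-negligible third Hermite coefficient must also have a non-negligible coefficient of high order. For such links we obtain the minimax rate $\sqrt{d/n}$, or $\sqrt{s\log(ed/s)/n}$ for $s$-sparse indices, with no approximation error and for any polynomial number of indices with polynomially small overlaps. Once $n$ exceeds a polynomial threshold, a polynomial-time algorithm attains this rate with no starting point. Our bounds extend to arbitrary non-parallel indices. Lower bounds show that their dependence on the links and on the separation is of the right exponential order, and that the condition on the links cannot be dropped.

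## 1 Introduction

Pooled data often mix several subpopulations, or have lost the labels that tie each response to its source. Balasubramanian, Fan and Yang (2018), henceforth BFY, describe both situations by the model
$$
\mathbb E(Y\mid X)=\sum_{j=1}^k g_j(\langle\beta_j,X\rangle),\qquad X\sim N(0,I_d). \tag{1}
$$
The links $g_j$ are unknown, and the unit vectors $\beta_j$ are to be estimated from $n$ independent observations. Let $\gamma_j=\mathbb E[g_j(\xi)(\xi^3-3\xi)]$ with $\xi\sim N(0,1)$, and suppose $\gamma_{\min}\le|\gamma_j|\le\gamma_{\max}$.

The main theorem of BFY concerns the power method on a third-order moment tensor. It assumes $k=o(d^{3/2})$, overlaps $|\langle\beta_i,\beta_j\rangle|\le\psi_0=O(d^{-1/2})$, a spectral bound on the matrix of indices, and a starting point near each index. It bounds the error by a constant times
$$
\frac1{\gamma_{\min}}\max\Big(\sqrt{\frac dn},\frac{d^{5/2}}n\Big)+\frac{\gamma_{\max}}{\gamma_{\min}}\sqrt k\,\psi_0^2. \tag{2}
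$$
Better concentration can address the term $d^{5/2}/n$, but not the last term. Indeed, two admissible families of indices at distance of order $\sqrt k/d$ can have the same third-order tensor (§A.6).

Higher orders seem unavailable, since nothing is assumed about the higher Hermite coefficients of the links. However, a polynomial of degree at least three in a Gaussian variable is never sub-exponential. A quantitative form of this fact shows that every index appears in some high-order moment tensor. At such orders the rank-one terms are almost orthogonal.

**Contributions:** Let $\kappa\ge1$ bound the ratios $\|g_j(\xi)\|_{\psi_1}/|\gamma_j|$. Let $m$ be an integer with $2km|\langle\beta_i,\beta_j\rangle|^m\le1$ for all $i\ne j$. Such an $m$ exists for any non-parallel indices, and $m=3$ covers the setting of (2) for large $d$. Theorem 1 replaces (2) by
$$
e^{C\kappa^2m^2}\,\frac{\|Y\|_{L^4}}{\gamma_{\min}}\sqrt{\frac dn},
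$$
and gives the sparse analogue. A minimum distance estimator attains this bound for every $n$, and so does a power method started within a constant distance of the indices. A spectral method removes the need for a starting point when $n$ is polynomially large.

Theorem 2 shows that the rate is optimal, and that the exponent $\kappa^2m^2$ is of the right order. The bound on $\kappa$ is an addition to the hypotheses of BFY. Theorem 3 shows that without it no estimator removes the last term of (2).

**Notations:** We write $C,c>0$ for absolute constants, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\operatorname{dist}(u,v)=\min\|u\pm v\|$. Let $\|Z\|_{\psi_1}=\sup_{p\ge1}\|Z\|_{L^p}/p$, and let $[x]_\tau$ be $x$ clipped to $[-\tau,\tau]$. The map $\Pi$ keeps the $s$ entries of a vector that are largest in absolute value, and then normalizes. Put $\|v\|_{(2s)}=\max_{|J|\le2s}\|v_J\|$.

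For a symmetric tensor $A$ of order $\ell$, write $A(u^\ell)=A(u,\dots,u)$. Let $\|A\|_{\mathrm{op},2s}$ be the supremum of $|A(u^\ell)|$ over $2s$-sparse unit vectors. The monic Hermite polynomials are $H_\ell$. The score tensor $S_\ell(x)$ is the symmetric tensor with $S_\ell(x)(u^\ell)=H_\ell(\langle u,x\rangle)$ for unit $u$.

The estimators are defined in §2 and their guarantees are stated in §3. Earlier work is discussed in §4, and the proofs are in §A.

## 2 Model Definition and Estimation

We use only (1), so our results cover both models of BFY.

**Definition 1 (Discordant and mixture models).** Let $Z_j=f_j(\langle\beta_j,X\rangle,\epsilon_j)$ for $j\in[k]$, with noise independent of $X$. In the *discordant model*, $Y=k^{-1}\sum_jZ_j$. In the *mixture model*, $Y=Z_J$ for an independent label $J$ with $\mathbb P(J=j)=\pi_j$.

Both satisfy (1) with $g_j(z)=\pi_j\mathbb Ef_j(z,\epsilon_j)$, where $\pi_j=1/k$ in the discordant model.

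The estimators are given $k$, a confidence level $\delta\in(0,1)$, and the bounds $\sigma,\kappa,m,s,\gamma_{\min},\gamma_{\max}$ of §3. Set
$$
q=200m,\qquad R=132\kappa q,\qquad L=\lceil11R^2\rceil,\qquad \nu=\sigma e^{L},\qquad D=s\log\frac{ed}s+\log\frac1\delta,
$$
$$
\psi=(2km)^{-1/m},\qquad\bar\psi=\psi^{1/6},\qquad r=\frac1{50L}\Big(\frac{\gamma_{\min}}{\gamma_{\max}}\Big)^{1/100}.
$$
Unless stated otherwise, $\ell$ ranges over $q,\dots,L$. The letter $K$ denotes the absolute constant of Lemma 3.

### 2.1 Estimation via a Range of Tensor Orders

Put $Y_\ell=R^\ell Y/\ell!$. Stein's identity gives
$$
T_\ell:=\mathbb E[Y_\ell S_\ell(X)]=\sum_{j=1}^kc_{j\ell}\,\beta_j^{\otimes\ell},\qquad c_{j\ell}=\frac{R^\ell}{\ell!}\mathbb E[g_j(\xi)H_\ell(\xi)].
$$
Any single coefficient may vanish. The next lemma shows that they cannot all be small.

**Lemma 1.** *If $\|g_j(\xi)\|_{\psi_1}\le\kappa|\gamma_j|$, then $\mu_j:=\max_{q\le\ell\le L}|c_{j\ell}|\ge|\gamma_j|$.*

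We estimate moments by clipped means. For a batch of $n'$ observations and $t>0$, define
$$
\hat{\mathbb E}_t(A;G)=\frac1{n'}\sum_{i=1}^{n'}[A^{(i)}]_\tau\,G^{(i)},\qquad\tau=\nu\sqrt{n'/t},\qquad\hat{\mathbb E}_t(A)=\hat{\mathbb E}_t(A;1).
$$
For each set of $\min(2s,d)$ coordinates, take a smallest $1/(2L)$-net of the unit sphere on those coordinates. Let $\mathcal N$ be the union of these nets. The *minimum distance estimator* is any family $\{\hat\beta_j\}$ satisfying Assumption 2 below for which some real numbers $\hat c_{j\ell}$ give
$$
\max_{\ell,\ u\in\mathcal N}\Big|\sum_j\hat c_{j\ell}\langle\hat\beta_j,u\rangle^\ell-\hat{\mathbb E}_{LD}\big(Y_\ell H_\ell(\langle u,X\rangle)\big)\Big|\le K\nu\sqrt{LD/n}. \tag{3}
$$
If there is no such family, the output is arbitrary.

### 2.2 Tensor Power Methods

Solving (3) is a search problem. Our efficient method is a power iteration in which each index selects its own order, and the estimated contributions of the other indices are subtracted. Let $\varepsilon_*=750K\nu\sqrt{LD/n}$, and let $N\ge0$ be the least integer with $2^N\varepsilon_*\ge\nu$.

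**Algorithm 1 (Corrected power method).** The input consists of $s$-sparse unit vectors $b_1,\dots,b_k$. Set all $\hat c_{j\ell}=0$. In round $h=1,\dots,N$, use $\lfloor2^{h-N-1}n\rfloor$ fresh observations, put $t=2^{N-h}LD$ and $\varepsilon=2^{N-h+1}\varepsilon_*$, and do the following.

1. For all $j,\ell$, compute
$$
u_{j\ell}=\hat{\mathbb E}_t\big(Y_\ell H_{\ell-1}(\langle b_j,X\rangle);X\big)-\hat{\mathbb E}_t\big((\ell-1)Y_\ell H_{\ell-2}(\langle b_j,X\rangle)\big)\,b_j,
$$
$$
v_{j\ell}=u_{j\ell}-\sum_{i\ne j}\hat c_{i\ell}\,[\langle b_i,b_j\rangle]_{\bar\psi}^{\ell-1}\,b_i.
$$
2. Reset $\hat c_{j\ell}=\langle v_{j\ell},b_j\rangle$. Let $\ell_j$ maximize $|\hat c_{j\ell}|$, with maximum $\hat\mu_j$.
3. If $\hat\mu_j\ge\varepsilon/(4r)$, reset $b_j=\operatorname{sign}(\hat c_{j\ell_j})\,\Pi(v_{j\ell_j})$. Otherwise keep $b_j$.

After the last round, output $\hat\beta_j=b_j$.

**Initialization.** The nonzero weights $c_{j\ell}$ can be arbitrarily small, so the usual robust guarantees for Jennrich's algorithm do not apply directly. We use a regularized variant that needs no lower bound on them. Put $\eta=10^{-5}r\gamma_{\min}/(km)$.

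**Algorithm 2 (Spectral initialization).** The input is a batch of $n'$ observations.

1. Estimate each entry of $T_\ell$ by $\hat{\mathbb E}_{2LD}$. Set to zero the estimates of absolute value at most $\zeta=K\nu\sqrt{2LD/n'}$, and call the result $\hat T_\ell$. For $x\in(\mathbb R^d)^{\otimes m}$, let $\hat Z_\ell(x)$ be the contraction of the last $m$ modes of $\hat T_\ell$ with $x$, viewed as a $d\times d^{\ell-m-1}$ matrix.
2. Draw $\lceil\log_2(4k/\delta)\rceil$ independent pairs $z,z'$ of independent standard Gaussian vectors. For each pair, each $\ell$, and each $\phi$ in a grid of $[0,\pi]$ with mesh $\eta/(4\nu\sqrt k)$, put $w_\phi=z\cos\phi+z'\sin\phi$. Solve the generalized eigenvalue problem
$$
\max_x\|\hat Z_\ell(x)\|\quad\text{subject to}\quad\|x\|^2+\eta^{-2}\|w_\phi^\top\hat Z_\ell(x)\|^2\le1. \tag{4}
$$
3. Let $\hat Z$ be the optimal matrix and $u$ its top left singular vector. Accept $u$ if $\|\hat Z\|\ge\gamma_{\min}/10$ and $\|(I-uu^\top)\hat Z\|\le160km\eta$.
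4. Select a maximal set of accepted vectors with pairwise $\operatorname{dist}$ greater than $r$, and output their images under $\Pi$.

## 3 Main Results

**Assumption 1 (Probabilistic assumptions).** Model (1) holds, and:

- 1.1 *Noise.* $\|Y\|_{L^4}\le\sigma$.
- 1.2 *Regularity.* $0<\gamma_{\min}\le|\gamma_j|\le\gamma_{\max}$ for all $j$.
- 1.3 *Shape.* $\|g_j(\xi)\|_{\psi_1}\le\kappa|\gamma_j|$ for all $j$, where $\kappa\ge1$.

**Assumption 2 (Deterministic assumptions).** The $\beta_j$ are unit vectors with at most $s\le d$ nonzero entries. For an integer $m\ge1$, they satisfy $|\langle\beta_i,\beta_j\rangle|\le\psi=(2km)^{-1/m}$ whenever $i\ne j$.

Condition 1.1 weakens the sub-exponential response of BFY. Condition 1.3 is invariant under scaling, so the weights $\pi_j$ cancel from it. By Jensen's inequality, it holds in Definition 1 whenever
$$
\|Z_j\|_{\psi_1}\le\kappa\,\big|\mathbb E[Z_jH_3(\langle\beta_j,X\rangle)]\big|.
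$$
Thus $\kappa$ is a constant if the latent responses are uniformly sub-exponential and their third coefficients stay away from zero. BFY already use the first of these properties in their proof for the discordant model. No smoothness is required.

**Theorem 1 (Rates of estimation).** *Under Assumptions 1 and 2, each estimator below satisfies, with probability at least $1-\delta$ and after relabeling,*
$$
\operatorname{dist}(\hat\beta_j,\beta_j)\le e^{C\kappa^2m^2}\,\frac{\sigma}{|\gamma_j|}\sqrt{\frac{s\log(ed/s)+\log(1/\delta)}n}\qquad\text{for all }j\in[k]. \tag{5}
$$

*(a) The minimum distance estimator, for every $n$.*

*(b) Algorithm 1, for every $n$, if its input is independent of the sample and $\operatorname{dist}(b_j,\beta_j)\le r$ for all $j$. It uses $O(Lkd(n+k\log n))$ operations.*

*(c) Algorithm 2 on half of the sample followed by Algorithm 1 on the other half, if*
$$
n\ge(2s)^{C\kappa^2m^2}\,k^3\,\frac{\sigma^2D}{r^2\gamma_{\min}^2}. \tag{6}
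$$
*This procedure needs no starting point. It uses $\operatorname{poly}(n,d^L)$ real arithmetic operations and eigendecompositions.*

### 3.1 Low-dimensional Results

**Corollary 1.** *Fix $A,a>0$ and $\kappa$. Suppose that Assumption 1 holds, $k\le d^A$, and all overlaps are at most $d^{-a}$. For large $d$, each estimator of Theorem 1, under its stated condition, has error $O(\sigma\gamma_{\min}^{-1}\sqrt{d/n})$ with probability at least $1-e^{-d}$.*

*Proof.* Take $s=d$, $\delta=e^{-d}$ and $m=\lfloor A/a\rfloor+1$. ∎

**Remark 1.** This covers every family of indices allowed in (2), with no spectral bound. Even within that range the rate improves. Take $\gamma_j\asymp1/k$, $\sigma\asymp1$ and $\psi_0\asymp d^{-1/2}$. Then (2) is of the same order as our bound only when $d^4\lesssim n\lesssim kd^3$. Our bound tends to zero once $n\gg k^2d$, whereas (2) needs $n\gg kd^{5/2}$.

### 3.2 High-dimensional Results

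**Corollary 2.** *Fix $A,a>0$ and $\kappa$. Suppose that Assumption 1 holds, the indices are $s$-sparse, $k\le s^A$, and all overlaps are at most $s^{-a}$. For large $s$, each estimator of Theorem 1, under its stated condition, has error $O(\sigma\gamma_{\min}^{-1}\sqrt{s\log(ed/s)/n})$ with probability at least $1-(ed/s)^{-s}$.*

*Proof.* Take $\delta=(ed/s)^{-s}$ and $m=\lfloor A/a\rfloor+1$. ∎

**Remark 2.** The sparse theorem of BFY assumes overlaps $O(s^{-1/2})$, and its initialization radius is positive only if $k=O(s^{3/2})$. Corollary 2 covers that range and removes the terms $(s\log d)^{5/2}/n$ and $\sqrt k\psi_0^2$. The threshold (6) is logarithmic in $d$.

### 3.3 Lower Bounds

Call an error $\varepsilon$ *unavoidable* over a class of models if every estimator has, on some model in the class, $\min_\pi\max_j\operatorname{dist}(\hat\beta_{\pi(j)},\beta_j)\ge\varepsilon$ with probability at least $1/4$. Here $\pi$ ranges over permutations.

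A *correlational query* with tolerance $\tau$ submits a function $\varphi$ with $\|\varphi(X)\|_{L^2}\le1$. It receives $\mathbb E[Y\varphi(X)]$ up to an adversarial error $\tau$.

**Theorem 2.** *Consider the models satisfying Assumptions 1 and 2 with $\gamma_{\min}=\gamma\le\sigma/(24\kappa k)$ and $\gamma_{\max}=2\gamma$.*

*(a) Let $\kappa,s\ge2$ and $d\ge C$. Suppose $\mathbb R^{\lfloor d/2\rfloor}$ contains $k-1$ unit $s$-sparse vectors with overlaps at most $\psi$. Then for every $n$ the error $c\min\{1,(\sigma/\gamma)\sqrt{s\log(ed/s)/n}\}$ is unavoidable.*

*In (b) and (c), let $\kappa,m\ge C$ and $s=d$, with $d$ large in terms of $\kappa$ and $m$.*

*(b) For some $k\le d^m$ and all large $n$, the error $e^{c\kappa^2m^2}(\sigma/\gamma)\sqrt{d/n}$ is unavoidable.*

*(c) For some $k\le d^m$, consider any algorithm that makes at most $\exp(d^{1/4})$ correlational queries of tolerance $\gamma d^{-c\kappa^2m^2}$ and outputs a unit vector. On some model, with probability at least $1/2$, the output is farther than $1/2$ from every index.*

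Parts (a) and (b) show that (5) is sharp up to the constant in the exponent. Part (c) is evidence, within the query model only, that the exponent in (6) is needed for efficient estimation without a starting point.

The last result concerns the hypotheses of (2) without a bound on $\kappa$.

**Theorem 3.** *Let $d+1$ be a large prime, and let $k\le d^{3/2}$ be a positive multiple of $2(d+1)$. For all large $n$, there is a pair of discordant models over which the error $c\sqrt k/d$ is unavoidable. Both have overlaps at most $C/\sqrt d$ and satisfy*
$$
\|[\beta_1,\dots,\beta_k]\|_{\mathrm{op}}\le C\sqrt{k/d},\qquad\|Z_j\|_{\psi_1}\le C,\qquad\gamma_j\asymp\frac1{k\sqrt{\log n}}.
$$

## 4 Related Work

Score tensors come from Janzamin, Sedghi and Anandkumar (2014). The power iterations used by BFY are due to Anandkumar, Ge and Janzamin (2014) and Sun et al. (2017). The former paper also removes a residual error, under further conditions that random components satisfy. For random components, Ma, Shi and Steurer (2016) and Ding et al. (2022) decompose third-order tensors up to rank $d^{3/2}/\operatorname{polylog}d$ without initialization.

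Al-Ghattas, Chen and Sanz-Alonso (2025) give sharp concentration bounds for moment tensors, and Oliveira, Rico and Thompson (2026) give robust estimators. Clipping is standard (Fan, Wang and Zhu, 2021), and we claim no novelty for that step.

Two works are closest to ours. Awasthi, Tang and Vijayaraghavan (2021) learn overcomplete ReLU networks from several Hermite tensors, because a unit can be absent from any one of them. We borrow this idea. Their analysis uses the explicit coefficients of the ReLU and gives polynomial sample bounds. Liu (2025) recovers separated directions with unknown Lipschitz links from chosen queries. He uses the Lipschitz condition to exclude nonlinear polynomials and so obtain Fourier mass away from the origin. Lemma 1 applies the same principle to Hermite coefficients, which can be estimated from passive samples.

Oko et al. (2024) treat polynomial links with nearly orthogonal directions. Diakonikolas and Kane (2024) learn positive combinations of a known activation whose even Hermite coefficients do not vanish. To our knowledge, no earlier result gives the minimax rate for worst-case overcomplete indices with unknown links.

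Algorithm 2 adapts Jennrich's method (Harshman, 1970; Bhaskara et al., 2014). The proof of Theorem 2(c) follows the cancellation and random embedding scheme of Diakonikolas et al. (2020), with moment matching by duality as in Diakonikolas et al. (2021).

## 5 Discussion

For links of bounded shape, the approximation error and the limit $k=o(d^{3/2})$ in (2) come from using only the third moment. The model itself imposes neither.

Our results have three limitations. First, the constants are not optimized and are far too large for practical use; in particular, $r$ is a very small constant. Second, when $\kappa$ grows, (5) can exceed (2), and Theorem 2(b) shows that a general bound proportional to $n^{-1/2}$ must grow exponentially in $\kappa^2$. Third, Theorem 2(c) needs large $m$. We leave open whether, for $m=3$, efficient initialization is possible with a sample size whose exponent does not depend on $\kappa$.

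## A Proofs of Main Results

### A.1 Moment Bounds

*Proof of Lemma 1.* Scale $g=g_j$ so that $|\gamma_j|=1$. For all $\ell\ge0$ put $a_\ell=\mathbb E[g(\xi)H_\ell(\xi)]/\ell!$. Then $|a_3|=1/6$ and $|a_\ell|\le2\kappa/\sqrt{\ell!}$. The Hermite generating function gives
$$
F(x):=\sum_{\ell\ge0}a_\ell x^\ell=\mathbb E\big[g(\xi)e^{x\xi-x^2/2}\big].
$$
Hölder's inequality with exponent $p=2+x^2$ yields
$$
|F(x)|\le\kappa p\,e^{x^2/(2(p-1))}\le2\kappa(2+x^2).
$$
Hence $G(x)=\sum_{\ell\ge2}a_\ell x^{\ell-2}$ is bounded by $10\kappa$ on $\mathbb R$. For $|x|\ge1$ this follows from $G=(F-a_0-a_1x)/x^2$, and for $|x|\le1$ from the bounds on $a_\ell$.

Suppose that $|a_\ell|R^\ell<1$ for $q\le\ell\le L$. For $\ell>L\ge4eR^2$ we also have
$$
|a_\ell|R^\ell\le2\kappa(eR^2/\ell)^{\ell/2}\le2\kappa2^{-\ell}\le1.
$$
So $\sum_{\ell\ge q}|a_\ell||x|^{\ell-2}\le1$ for $|x|\le R/2$. The polynomial $P(x)=\sum_{2\le\ell<q}a_\ell x^{\ell-2}$ is therefore bounded by $11\kappa$ on that interval. Bernstein's inequality for polynomials states that $|P'(0)|\le A^{-1}\deg(P)\sup_{[-A,A]}|P|$. It gives $1/6=|P'(0)|<22\kappa q/R=1/6$, a contradiction. ∎

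**Lemma 2.** *If $Q$ is a polynomial of degree at most $\ell$ with $\|Q(X)\|_{L^2}\le\sqrt{\ell!}$, then $\|Y_\ell Q(X)\|_{L^3}\le\nu$. Moreover, $|c_{j\ell}|\le\min\{\nu,2\kappa\gamma_{\max}R^\ell\}$.*

*Proof.* Gaussian hypercontractivity states that $\|Q\|_{L^p}\le(p-1)^{\deg(Q)/2}\|Q\|_{L^2}$ for $p\ge2$. With $p=12$ and Hölder's inequality,
$$
\|Y_\ell Q\|_{L^3}\le\sigma(11R^2)^{\ell/2}/\sqrt{\ell!}\le\sigma e^{11R^2/2}\le\nu/2.
$$
In particular $|T_\ell(\beta_j^\ell)|\le\nu/2$. If $j$ maximizes $|c_{j\ell}|$, then $|T_\ell(\beta_j^\ell)|\ge(1-k\psi^\ell)|c_{j\ell}|\ge|c_{j\ell}|/2$. The remaining bound follows from Cauchy–Schwarz and $\|g_j(\xi)\|_{L^2}\le2\kappa\gamma_{\max}$. ∎

The lemma applies to every variable that we clip. The relevant polynomials are $H_\ell$, $H_{\ell-1}$, $(\ell-1)H_{\ell-2}$, and the entries of $S_\ell$, which are products of Hermite polynomials in distinct coordinates.

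### A.2 Concentration Results

**Lemma 3.** *Let $\|A\|_{L^3}\le\nu$. Let $G$ be either the constant $1$ or a standard normal variable, possibly dependent on $A$. For an absolute constant $K\ge1$, with probability at least $1-2e^{-t}$,*
$$
|\hat{\mathbb E}_t(A;G)-\mathbb E(AG)|\le K\nu\sqrt{t/n'}.
$$

*Proof.* The bias is at most $\mathbb E(A^2|G|)/\tau\le C\nu^2/\tau$. For integers $p\ge2$,
$$
\mathbb E|[A]_\tau G|^p\le\tau^{p-2}\nu^2\|G\|_{L^{3p}}^p\le C\,p!\,\nu^2(C\tau)^{p-2}.
$$
Under this moment condition, Bernstein's concentration inequality bounds the deviation from the mean by $C(\nu\sqrt{t/n'}+\tau t/n')$, with the stated probability. Substitute $\tau=\nu\sqrt{n'/t}$. ∎

### A.3 Net Argument and Stability

**Lemma 4.** *Under Assumption 2, we have $1-\psi\ge1/(2m)$ and the following.*

*(i) $k\ell^2\bar\psi^{\ell-2}\le10^{-3}$ for $\ell\ge q$.*

*(ii) For $a\ge m$, the Gram matrix of $\{\beta_i^{\otimes a}\}$ has spectrum in $[1/2,3/2]$. In particular, $k\le d^m\le e^{mD}$.*

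*(iii) If $\psi\le1/4$, $u$ is a unit vector and $S=\{i:|\langle\beta_i,u\rangle|>\bar\psi\}$, then $\sum_{i\in S}\langle\beta_i,u\rangle^2\le2$.*

*Proof.* First, $\psi\le2^{-1/m}\le1-1/(2m)$. For (i), write $\ell=xm$ with $x\ge200$. The quantity is at most $\frac14x^2(2km)^{(14-x)/6}\le\frac14x^22^{(14-x)/6}\le10^{-3}$. Part (ii) follows from Gershgorin's theorem, since $k\psi^a\le1/2$. For (iii), the same theorem bounds the sum $\Sigma$ by $1+|S|\psi$. Since $\bar\psi^2\ge2\psi$, this is at most $1+\Sigma/2$. ∎

By the volume bound, $|\mathcal N|\le(ed/s)^{2s}(1+4L)^{2s}\le e^{LD/4}$. Banach's theorem states that the norm of a symmetric multilinear form on Euclidean space is attained at equal arguments. Thus $|A(u_1,\dots,u_\ell)|\le\|A\|_{\mathrm{op},2s}$ for unit vectors supported on a common set of at most $2s$ coordinates. Replacing one argument at a time by a net point gives
$$
\|A\|_{\mathrm{op},2s}\le2\max_{u\in\mathcal N}|A(u^\ell)|,\qquad\|v\|_{(2s)}\le2\max_{u\in\mathcal N}|\langle u,v\rangle|. \tag{7}
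$$

We need two more elementary inequalities. Let $b,b'$ be unit vectors, and let $|x|,|x'|\le\rho\le1$ with $|x-x'|\le\|b-b'\|$. Telescoping gives
$$
\|cx^{\ell-1}b-c'x'^{\,\ell-1}b'\|\le\rho^{\ell-2}\big(\ell|c|\,\|b-b'\|+|c-c'|\big). \tag{8}
$$
Next, for an $s$-sparse unit vector $\beta$, a vector $v\ne0$ and $\lambda>0$,
$$
\|\Pi(v)-\beta\|\le4\|v-\lambda\beta\|_{(2s)}/\lambda. \tag{9}
$$
Indeed, on the union of the supports of $\Pi(v)$ and $\beta$, the truncation of $v$ is a best $s$-sparse approximation of $v$. It is therefore within $2\|v-\lambda\beta\|_{(2s)}$ of $\lambda\beta$. Normalizing costs a factor of at most $2/\lambda$.

**Lemma 5 (Stability).** *Let $\{\beta_j\}$ and $\{\beta'_j\}$ both satisfy Assumption 2. There is a permutation $\pi$ such that, for every $\ell\ge q$ and all real weights, the tensor $\Delta=\sum_jc_j\beta_j^{\otimes\ell}-\sum_jc_j'\beta_j'^{\otimes\ell}$ satisfies*
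$$
|c_j|\operatorname{dist}(\beta_j,\beta'_{\pi(j)})\le6\ell\,\|\Delta\|_{\mathrm{op},2s}\qquad\text{for all }j.
$$

*Proof.* Pair $\beta_i$ with $\beta_j'$ if $\langle\beta_i,\beta'_j\rangle^2>(1+\psi)/2$, that is, if the angle between their lines is less than $\frac12\arccos\psi$. By the triangle inequality, each vector has at most one partner. Extend the pairing to a permutation $\pi$, and choose signs so that partners have positive inner product.

The $2k$ vectors now form groups of size one or two. Write the contribution of a group to $\Delta$ as $cb^{\otimes\ell}-c'b'^{\otimes\ell}$ with $|c|\ge|c'|$, taking $c'=0$ and $b'=b$ for a singleton. Define its *discrepancy* as $|c-c'|+|c|\,\|b-b'\|$.

Fix a group with the largest discrepancy $E$. Put
$$
\theta=\|b-b'\|\le1,\qquad\alpha=\langle b,b'\rangle=1-\theta^2/2,\qquad M=\|cb-c'\alpha^{\ell-1}b'\|.
$$
Projecting orthogonally to $b'$ gives $M\ge|c|\theta/2$. Projecting on $b$ gives $M\ge|c-c'|-|c|\ell\theta^2/2$. Hence $E\le(\ell+3)M\le2\ell M$.

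By (8), the other groups contribute to $\Delta(b^{\ell-1},\cdot)$ a vector of norm at most $\ell E\sum_a|\langle a,b\rangle|^{\ell-2}$, where $a$ runs over their members. By Lemma 4(i), the terms with $|\langle a,b\rangle|\le\bar\psi$ sum to at most $2\cdot10^{-3}\ell^{-2}$.

Any remaining $a$ lies in the family not containing $b$, and satisfies $\langle a,b\rangle^2\le(1+\psi)/2$. If $\psi\ge1/4$, there is no such $a$, because $(1+\psi)/2\le\psi^{1/3}$ on $[1/4,1]$. If $\psi<1/4$, Lemma 4(iii) bounds the sum of these terms by $2(5/8)^{(\ell-4)/2}\le10^{-3}\ell^{-2}$. The other groups thus contribute at most $E/(4\ell)$.

Test against the unit vector in the span of $b,b'$ that attains $M$. This gives
$$
\|\Delta\|_{\mathrm{op},2s}\ge M-E/(4\ell)\ge E/(4\ell).
$$
Finally, $|c_j|\operatorname{dist}(\beta_j,\beta'_{\pi(j)})$ is at most $E$ if $\beta_j$ has a partner, and at most $\sqrt2E$ otherwise. ∎

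### A.4 Proof of Theorem 1

**Part (a).** By Lemmas 2 and 3, the true parameters satisfy (3) except with probability $2L|\mathcal N|e^{-LD}\le\delta$. In that case (7) shows that each fitted tensor is within $4K\nu\sqrt{LD/n}$ of $T_\ell$ in $\|\cdot\|_{\mathrm{op},2s}$. The permutation in Lemma 5 does not depend on $\ell$, so
$$
\mu_j\operatorname{dist}(\beta_j,\hat\beta_{\pi(j)})\le24KL\nu\sqrt{LD/n}.
$$
Lemma 1 and $L\le C\kappa^2m^2$ give (5).

**Part (b).** Replacing $(\beta_j,g_j(z))$ by $(-\beta_j,g_j(-z))$ if needed, assume that initially $\theta_j:=\|b_j-\beta_j\|\le r$. Consider the invariant
$$
\mathcal I(\varepsilon):\qquad\theta_j\le r,\qquad\mu_j\theta_j\le\varepsilon,\qquad|\hat c_{j\ell}-c_{j\ell}|\le\varepsilon\qquad\text{for all }j,\ell.
$$
By Lemma 2, $\mathcal I(2^N\varepsilon_*)$ holds at the start. We show that each round turns $\mathcal I(\varepsilon)$ into $\mathcal I(\varepsilon/2)$. Then $\mathcal I(\varepsilon_*)$ holds at the end, and Lemma 1 gives (5).

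*Sampling error.* If $N\ge1$, then $2^N<2\nu/\varepsilon_*\le n$. So batch $h$ is nonempty and has at least $2^{h-N-2}n$ observations. For unit $b$,
$$
S_\ell(x)(b^{\ell-1},\cdot)=H_{\ell-1}(\langle b,x\rangle)x-(\ell-1)H_{\ell-2}(\langle b,x\rangle)b.
$$
Condition on the earlier batches. Lemma 3, applied with $G=1$ and with $G=\langle u,X\rangle$ for $u\in\mathcal N$, and (7) give
$$
\|u_{j\ell}-T_\ell(b_j^{\ell-1},\cdot)\|_{(2s)}\le3K\nu\,2^{N-h+1}\sqrt{LD/n}=\varepsilon/250. \tag{10}
$$
Each round involves at most $kL(|\mathcal N|+1)\le e^{LD/2}$ events. The total failure probability is at most $2e^{LD/2}\sum_{i\ge0}e^{-2^iLD}\le\delta/2$.

*Interference.* Put $x_i=\langle\beta_i,b_j\rangle$, and write
$$
v_{j\ell}=c_{j\ell}x_j^{\ell-1}\beta_j+e_{j\ell}.
$$
Then $e_{j\ell}$ is the sum of the error in (10) and
$$
E_1=\sum_{i\ne j}\Big(c_{i\ell}[x_i]_{\bar\psi}^{\ell-1}\beta_i-\hat c_{i\ell}[\langle b_i,b_j\rangle]_{\bar\psi}^{\ell-1}b_i\Big),\qquad E_2=\sum_{i\ne j}c_{i\ell}\big(x_i^{\ell-1}-[x_i]_{\bar\psi}^{\ell-1}\big)\beta_i.
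$$
By (8), the invariant and Lemma 4(i), $\|E_1\|\le k(\ell+1)\bar\psi^{\ell-2}\varepsilon\le\varepsilon/1000$.

Since $|x_i|\le\psi+\theta_j$ for $i\ne j$, we have $E_2=0$ unless $\theta_j>\bar\psi-\psi$. If $\psi>1/4$, then
$$
\bar\psi-\psi\ge\sqrt\psi-\psi\ge(1-\psi)/3\ge1/(6m)>r.
$$
So $E_2\ne0$ forces $\psi\le1/4$. Then $\bar\psi\ge2\psi$, which gives $\psi<\theta_j$ and $|x_i|\le2\theta_j$. Lemmas 2 and 4(iii) yield
$$
\|E_2\|\le4\kappa\gamma_{\max}R^\ell(2\theta_j)^{\ell-3}\le8\kappa\gamma_{\max}R^4(2Rr)^{\ell-4}\theta_j\le\frac{\gamma_{\min}\theta_j}{500}\le\frac{\varepsilon}{500}.
$$
Here we used $2Rr\le R^{-1}(\gamma_{\min}/\gamma_{\max})^{1/100}$, $\ell-4\ge100$ and $\gamma_{\min}\le\mu_j$. Altogether, $\|e_{j\ell}\|_{(2s)}\le\varepsilon/100$.

*Update.* Since $x_j=1-\theta_j^2/2$ and $b_j$ is $s$-sparse, the new coefficients satisfy
$$
|\hat c_{j\ell}-c_{j\ell}|\le\mu_jL\theta_j^2/2+\varepsilon/100\le\varepsilon/50.
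$$
In particular, $|\hat\mu_j-\mu_j|\le\varepsilon/50$. If $b_j$ is kept, then $\mu_j\theta_j\le(\varepsilon/(4r)+\varepsilon/50)\,r\le\varepsilon/2$.

Otherwise $\hat\mu_j\ge\varepsilon/(4r)\ge\varepsilon$. The number $c_{j\ell_j}x_j^{\ell_j-1}$ then has the sign of $\hat c_{j\ell_j}$ and absolute value at least $0.99\hat\mu_j$. By (9), the new $\theta_j$ is at most $\varepsilon/(24\hat\mu_j)$. This is at most $r$, and since $\mu_j\le2\hat\mu_j$, it is also at most $\varepsilon/(2\mu_j)$. This proves $\mathcal I(\varepsilon/2)$.

Computing all the $u_{j\ell}$ costs $O(Lkd)$ per observation. The corrections cost $O(Lk^2d)$ in each of at most $\log_2n$ rounds.

**Part (c).** It suffices to show that Algorithm 2 returns a valid input for part (b) with probability at least $1-\delta/2$.

By Lemma 3, all entrywise estimates have error at most $\zeta$, except with probability $2Ld^Le^{-2LD}\le\delta/4$. Thresholding then removes every entry that is zero in $T_\ell$. Since $T_\ell$ has at most $ks^L$ nonzero entries, (6) gives
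$$
\|\hat T_\ell-T_\ell\|\le2\zeta\sqrt{ks^L}\le\eta.
$$
Assume this event. With $a=\ell-m-1\ge m$, the population version of $\hat Z_\ell(x)$ is
$$
Z_\ell(x)=\sum_iy_i\,\beta_i(\beta_i^{\otimes a})^\top,\qquad y_i=c_{i\ell}\langle\beta_i^{\otimes m},x\rangle.
$$
The two matrices differ by at most $\eta\|x\|$.

*Every accepted vector is near an index.* Let $u$ be accepted, and let $y$ correspond to the optimizer of (4). Lemma 4(ii) and the second acceptance test give
$$
\sum_iy_i^2\operatorname{dist}(u,\beta_i)^2\le2\sum_iy_i^2\|(I-uu^\top)\beta_i\|^2\le4(161km\eta)^2\le\Big(\frac{r\gamma_{\min}}{200}\Big)^2. \tag{11}
$$
The first test and Lemma 4(ii) give $\|y\|\ge\gamma_{\min}/20$. Hence $u$ is within $r/10$ of some index.

*Every index is found.* Fix $j$. By Lemma 1, choose $\ell$ with $|c_{j\ell}|\ge\gamma_{\min}$. Put $\Gamma=1/(16km)$. For one pair $z,z'$, let $\phi_j$ solve $\langle w_{\phi_j},\beta_j\rangle=0$. This angle depends only on the components of $z,z'$ along $\beta_j$, so $w_{\phi_j}$ is a standard Gaussian vector in $\beta_j^\perp$. Consider three events.

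- We have $|\langle w_{\phi_j},\beta_i\rangle|\ge2\Gamma$ for all $i\ne j$. Each variance is at least $1/(2m)$, so this fails with probability at most $3k\Gamma\sqrt m\le3/16$.
- We have $\sum_i(\langle z,\beta_i\rangle^2+\langle z',\beta_i\rangle^2)\le16k$. By Markov's inequality, this fails with probability at most $1/8$.
- The squared norms of the contractions of $\hat T_\ell-T_\ell$ with $z$ and with $z'$ in the first mode sum to at most $16\eta^2$. This also fails with probability at most $1/8$.

All three hold with probability at least $1/2$. Note that $\eta/\nu\le\Gamma$, because $\gamma_{\min}\le\nu$. On these events, the grid point nearest $\phi_j$ therefore gives a vector $w$ with
$$
|\langle w,\beta_j\rangle|\le\eta/\nu,\qquad\min_{i\ne j}|\langle w,\beta_i\rangle|\ge\Gamma,\qquad\|w^\top(\hat Z_\ell-Z_\ell)(x)\|\le4\eta\|x\|\ \text{ for all }x.
$$

By Lemma 4(ii), there is $x_0$ with $\|x_0\|^2\le2$ and $\langle\beta_i^{\otimes m},x_0\rangle=1\{i=j\}$. Then $\|w^\top\hat Z_\ell(x_0)\|\le7\eta$, so $x_0/8$ is feasible in (4). The optimal value is thus at least $(\gamma_{\min}-\sqrt2\eta)/8\ge\gamma_{\min}/10$.

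At the optimizer, $\|w^\top Z_\ell(x)\|\le5\eta$. Lemma 4(ii) gives $\sum_{i\ne j}y_i^2\le50\eta^2/\Gamma^2$, and hence
$$
\|\hat Z-y_j\beta_j(\beta_j^{\otimes a})^\top\|\le\sqrt{75}\,\eta/\Gamma+\eta\le160km\eta.
$$
Since $uu^\top\hat Z$ is a best rank-one approximation of $\hat Z$, the vector $u$ is accepted. Moreover $|y_j|\ge\gamma_{\min}/20$, so (11) gives $\operatorname{dist}(u,\beta_j)\le r/10$.

Over all the pairs $z,z'$, every index is found except with probability $\delta/4$. Distinct indices are at distance at least $m^{-1/2}>2r$, so step 4 keeps exactly one vector for each. By (9), its image under $\Pi$ is within $r$ of that index. Finally, (6) makes the grid size and the number of pairs $O(n)$, which gives the operation count. ∎

### A.5 Proof of Theorem 2

We use models $Y=f(X)+N(0,\sigma^2/4)$, where $f$ is the sum in (1). Since $\|f(X)\|_{L^4}\le8k\kappa\gamma\le\sigma/3$, condition 1.1 holds. The Kullback–Leibler divergence between the samples from two such models is $2n\|f-f'\|_{L^2}^2/\sigma^2$.

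Suppose $M\ge4$ models have pairwise divergences at most $\frac14\log M$, and their index families are pairwise at least $2\varepsilon$ apart. Then the error $\varepsilon$ is unavoidable, by Fano's inequality. We also use, for unit $b,b'$,
$$
\|h(\langle b,X\rangle)-h(\langle b',X\rangle)\|_{L^2}\le\|h'(\xi)\|_{L^2}\|b-b'\|. \tag{12}
$$
This follows from the Hermite expansion and $1-\alpha^\ell\le\ell(1-\alpha)$.

**Part (a).** Take all links equal to $\sqrt e\,\gamma\sin$, so that $|\gamma_j|=\gamma$. Place $\beta_2,\dots,\beta_k$ on the first $\lfloor d/2\rfloor$ coordinates, and let $\beta_1$ be the last coordinate vector. The sparse Varshamov–Gilbert bound gives a $c$-separated set $\mathcal V$ of $(s-1)$-sparse unit vectors on the remaining coordinates, with $\log|\mathcal V|\ge cs\log(ed/s)$.

For $v\in\mathcal V$ and $\varepsilon\le1/2$, replace $\beta_1$ by
$$
\beta_v=\sqrt{1-\varepsilon^2}\,\beta_1+\varepsilon v. \tag{13}
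$$
These families are $c\varepsilon$-separated. By (12), their divergences are at most $Cn\gamma^2\varepsilon^2/\sigma^2$. Fano's inequality gives the claim.

**A polynomial for parts (b) and (c).** Let $p$ be the largest odd integer at most $m/4$, and put $B=\kappa p$. Let $\mathsf T_p$ be the Chebyshev polynomial. The coefficient of $z^i$ in $\mathsf T_p(z/B)$ is at most $\kappa^{-i}/i!$ in absolute value, with equality for $i=1$. Therefore
$$
\big|\mathbb E[\xi^2\mathsf T_p(\xi/B)H_3(\xi)]\big|=6/\kappa+O(\kappa^{-3})\ge5/\kappa.
$$
So there is $\lambda$ with $|\lambda|\le0.3\kappa\gamma$ such that $P(z)=\lambda z^2\mathsf T_p(z/B)$ has $\mathbb E[PH_3]=1.5\gamma$. It satisfies
$$
|P(z)|\le|\lambda|z^2\ \text{ on }[-B,B],\qquad|P(z)|+|P'(z)|\le C\kappa\gamma(1+z^2)e^{|z|}\ \text{ on }\mathbb R. \tag{14}
$$
Any link bounded by $2|\lambda|z^2$ has $\psi_1$-norm at most $1.2\kappa\gamma$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

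**Part (b).** Let $g=P\chi(\cdot/B)$ and $h=g-P$. By (14) and Cauchy–Schwarz,
$$
\|h\|_{L^2}+\|h'\|_{L^2}\le C\kappa\gamma e^{-B^2/32}\le\gamma e^{-B^2/40}.
$$
Thus $g$ satisfies conditions 1.2 and 1.3 with strict inequalities.

Draw $k=d^{p+2}+1$ independent uniform unit vectors. With high probability, all overlaps are at most $d^{-1/3}<\psi$. Almost surely, $\{\beta_i^{\otimes\ell}\}_{i\ge2}$ spans the symmetric tensors for each $\ell\le p+2$. Fix such a draw. Define $\beta_v$ by (13), with $v$ in a $c$-separated set of at least $e^{cd}$ unit vectors orthogonal to $\beta_1$.

By the spanning property, there are polynomials $Q_{i,v}$ of degree at most $p+2$ with
$$
P(\langle\beta_v,x\rangle)-P(\langle\beta_1,x\rangle)=\sum_{i\ge2}Q_{i,v}(\langle\beta_i,x\rangle).
$$
As $\varepsilon\to0$ with all other parameters fixed, their coefficients can be taken to be $O(\varepsilon)$, uniformly in $v$.

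In model $v$, give $\beta_v$ the link $g$. For $i\ge2$, give $\beta_i$ the link $g-Q_{i,v}\,\chi(\cdot/\log(1/\varepsilon))$. The corrections tend to zero uniformly, so both assumptions hold for small $\varepsilon$. The cutoff changes each $Q_{i,v}$ by $o(\varepsilon)$ in $L^2$. Hence the regression function of model $v$ differs from $\sum_{i=1}^kg(\langle\beta_i,x\rangle)$ by
$$
h(\langle\beta_v,x\rangle)-h(\langle\beta_1,x\rangle),
$$
up to a term of $L^2$-norm $o(\varepsilon)$. By (12), the whole difference has norm at most $2\gamma e^{-B^2/40}\varepsilon$. For large $n$, Fano's inequality applies with $\varepsilon=ce^{B^2/40}(\sigma/\gamma)\sqrt{d/n}$. Since $B\ge\kappa m/5$, the claim follows.

**Part (c).** *The link.* Put $L'=\lfloor B^2/10\rfloor$. If $\deg Q\le L'$, then $\deg(PQ)\le B^2/5$. Hypercontractivity and interpolation give $\|PQ\|_{L^2}\le3^{B^2/5}\|PQ\|_{L^1}$. Therefore
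$$
\mathbb E\big[|PQ|\,1\{|\xi|>B\}\big]\le\sqrt2\,e^{-B^2/4}\,3^{B^2/5}\,\mathbb E|PQ|\le\tfrac12\mathbb E|PQ|.
$$
With (14), this gives $|\mathbb E[PQ]|\le2|\lambda|\,\mathbb E[\xi^2|Q|]$. By the Hahn–Banach theorem in the corresponding weighted $L^1$ space, there is a link $g$ with $|g(z)|\le2|\lambda|z^2$ whose Hermite coefficients agree with those of $P$ up to degree $L'$. Both $g$ and $-g$ satisfy conditions 1.2 and 1.3.

*The indices.* Let $d_0=\lfloor\sqrt d\rfloor$, and choose $k=2^t$ in $(d_0^{p+3},2d_0^{p+3}]$. For $a_1,\dots,a_{d_0}\in\mathbb F_2^t$, define
$$
\beta_u=d_0^{-1/2}\big((-1)^{u\cdot a_i}\big)_{i\le d_0},\qquad u\in\mathbb F_2^t.
$$
By Hoeffding's inequality for random $a_i$, some choice makes all overlaps at most $d_0^{-1/3}<\psi$.

Since $k>(d_0+1)^{p+2}$, some $a_0$ is not a sum of at most $p+2$ of the $a_i$. Orthogonality of characters gives $\sum_u(-1)^{u\cdot a_0}\beta_u^{\otimes\ell}=0$ for $0\le\ell\le p+2$. The Hermite coefficients of $g$ vanish for $p+2<\ell\le L'$. So
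$$
f(x)=\sum_u(-1)^{u\cdot a_0}g(\langle\beta_u,x\rangle)
$$
has no Hermite component of degree at most $L'$. Also $\|f\|_{L^2}\le F:=4k\kappa\gamma$.

*The embeddings.* Two independent uniform isometries $V,V':\mathbb R^{d_0}\to\mathbb R^d$ satisfy $\|V^\top V'\|_{\mathrm{op}}\le d^{-1/5}$, except with probability $2\cdot9^{2d_0}e^{-d^{3/5}/8}$. This follows from a net argument and concentration on the sphere. So there are $M=\lceil e^{\sqrt d}\rceil$ isometries for which the bound holds pairwise.

The degree-$\ell$ components of the functions $f_V(x)=f(V^\top x)$ correlate through $(V^\top V')^{\otimes\ell}$. Hence $|\mathbb E[f_Vf_{V'}]|\le F^2d^{-L'/5}$ for $V\ne V'$.

Set $\tau=\sqrt2Fd^{-L'/10}\le\gamma d^{-c\kappa^2m^2}$. Suppose a query has correlation above $\tau$ in absolute value with $M_1$ of the $f_V$. Cauchy–Schwarz gives $M_1^2\tau^2\le M_1F^2+M_1^2\tau^2/2$, so $M_1\le d^{L'/5}$.

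Now fix the randomness of the algorithm. Answering zero to every query is valid for all but $e^{d^{1/4}}d^{L'/5}=o(M)$ models. The resulting output is within $1/2$ of an index of at most one model. Averaging over $V$ and over the randomness completes the proof. ∎

### A.6 Proof of Theorem 3

Let $p=d+1$. Identify $\mathbb R^d$ with the functions $z:\mathbb F_p\setminus\{0\}\to\mathbb C$ satisfying $z(-x)=\overline{z(x)}$. For $u\in\mathbb F_p$ and $1\le w\le k/p$, put
$$
a_{u,w}(x)=d^{-1/2}e^{2\pi\mathrm i(ux+wx^3)/p}.
$$
For each $w$, we have $\sum_ua_{u,w}=0$ and $\sum_ua_{u,w}a_{u,w}^\top=(p/d)I$ on $\mathbb R^d$. The matrix of these vectors therefore has operator norm $\sqrt{k/d}$. Weil's bound $2\sqrt p$ for cubic exponential sums shows that all overlaps are at most $(2\sqrt p+1)/d$.

Let $\theta=\sqrt k/(4d)$. For $1\le h\le k/(2p)$, let $v_h$ equal $\theta/\sqrt2$ at $\pm h$ and zero elsewhere. These vectors are orthogonal, have norm $\theta$, and satisfy $|\langle v_h,a_{u,w}\rangle|\le\theta\sqrt{2/d}$. Define
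$$
a'_{u,w}=a_{u,w}+(-1)^wv_{\lceil w/2\rceil}.
$$
Expand the cubes for $w\in\{2h-1,2h\}$. The terms linear and cubic in $v_h$ cancel between the two values of $w$. The quadratic terms vanish because $\sum_ua_{u,w}=0$. Numbering the vectors by $j\in[k]$, we obtain
$$
\sum_ja_j'^{\otimes3}=\sum_ja_j^{\otimes3}. \tag{15}
$$

The norms $\|a_j'\|$ lie in $[3/4,5/4]$. The perturbation changes inner products by $O(\theta/\sqrt d+\theta^2)=O(d^{-1/2})$, and it has operator norm $\theta\sqrt{2p}\le\sqrt{k/d}$. So $\beta_j=a_j$ and $\beta_j'=a_j'/\|a_j'\|$ both satisfy the stated geometric conditions. Each $\beta_j'$ is at distance at least $\theta/2$ from every $\pm\beta_i$.

With $\chi$ as in §A.5 and $B=8\sqrt{\log n}$, let $\varphi=B^{-1}H_3\,\chi(\cdot/B)$. Define the two models by
$$
Z_j=\varphi(\langle\beta_j,X\rangle)+\epsilon_j,\qquad Z'_j=\|a_j'\|^3\varphi(\langle\beta'_j,X\rangle)+\epsilon_j,
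$$
with independent standard normal $\epsilon_j$. Since $|\varphi(z)|\le z^2+3$, the $\psi_1$-norms are bounded by a constant. Also $\gamma_j\asymp1/(kB)$.

Without the cutoff, the two regression functions would coincide by (15). With it, they differ in $L^2$ by at most $Ce^{-B^2/32}=Cn^{-2}$. The divergence between the two samples is thus at most $Ckn^{-3}$, which tends to zero. Le Cam's two-point bound shows that the error $\theta/4$ is unavoidable. ∎
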